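# Smoothness and Discretization of Bilevel Problems with a Heterogeneous Population of Non-Convex Followers

Claude

*Autonomous unpublished manuscript*

## Abstract

When the lower level of a bilevel problem is non-convex and constrained, its solution can jump, so existing methods typically impose an error bound or solve a relaxation. We study the unrelaxed problem in which the upper-level cost is averaged over a population of followers. Each follower minimizes its own cost globally over a common, arbitrary compact set in $\mathbb R^m$. The costs are smooth, and the followers' types have a smooth, compactly supported density in finitely many dimensions.

We prove that the averaged objective is of class $C^{k-1,1}$ whenever changes of type satisfy a stable interpolation condition on $k+1$ points. The bounds depend neither on the feasible set nor on the upper-level dimension, and the order of smoothness is sharp. The condition holds for a random polynomial term of degree $k$, and for generic models with sufficiently many random coefficients. For $k=2$, a random linear term and a random multiple of $\|y\|^2$ suffice.

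For $k\ge2$, we deduce that the value-function penalty with parameter $\gamma$ approximates the true gradient to order $1/\gamma$, as in the strongly convex case. We then give a discretization method that finds an $\epsilon$-stationary point of the unrelaxed averaged problem, in expectation, in $O(\epsilon^{-2})$ iterations on a grid of size $\epsilon^{-O(m)}$.

## 1 Introduction

Bilevel optimization describes a leader who anticipates the decisions of followers. The leader often faces many followers, whose costs differ through a random type $\theta\in\mathbb R^d$. This gives the problem

$$
\min_{x\in\mathcal X}\ \Phi(x):=\mathbb E_\theta\, f\big(x,y^*(x,\theta)\big)\qquad\text{s.t.}\quad y^*(x,\theta)\in\arg\min_{y\in\mathcal Y}g(x,y,\theta),
\tag{BLO}
$$

where $\mathcal X\subseteq\mathbb R^n$ is closed and convex and $\mathcal Y\subseteq\mathbb R^m$ is compact. We call the minimization over $x$ the upper-level (UL) problem and the minimization over $y$ the lower-level (LL) problem. Neither $g$ nor $\mathcal Y$ is assumed to be convex.

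With a single follower, $\Phi$ can be discontinuous. Jiang, Tsaknakis, Khanduri and Hong [1] treat this case for small $m$. They replace $\mathcal Y$ by a grid, replace the response by a probability vector on the grid, and penalize the value-function constraint. Under convex level sets and an error bound, they relate the result to a relaxation of the bilevel problem. They leave the original problem out of their analysis, because a slight relaxation can change it drastically.

For a population, the probability vector has a direct meaning: it lists the shares of followers who choose each grid point. This suggests a question. **Does averaging over exact, non-convex followers give a smooth objective, so that discretization and penalization approximate the original problem together with its gradient?**

The usual arguments do not apply. The type has few coordinates, and $x$ can deform $g$ in ways that no change of $\theta$ reproduces, so $\Phi$ is not a convolution. Implicit differentiation fails at bifurcations, and it misses the followers who switch between distant minimizers. We show that the answer is nevertheless positive under an interpolation condition on the types, and we determine the exact order of smoothness that the condition guarantees.

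### 1.1 Motivating Applications

**Toll Setting and Pricing.** An operator chooses tolls $x$, and each user chooses a flow $y$ under a non-convex cost $\bar g(x,y)$. If users differ in their unit costs and in their aversion to large flows, then

$$
g(x,y,\theta)=\bar g(x,y)+\sigma\big(\langle a,y\rangle+c\|y\|^2\big),\qquad \theta=(a,c),
\tag{1.1}
$$

where $\sigma>0$ measures the heterogeneity. With a smooth density, these $m+1$ random numbers give the expected revenue a Lipschitz gradient, even when flows must be integral.

**Hyperparameter Tuning with Noisy Labels.** A nonlinear model with parameters $y$ makes predictions $\psi(y)\in\mathbb R^d$ for noisy labels $\theta$. Training minimizes $\frac12\|\psi(y)-\theta\|^2+R(x,y)$, and the hyperparameters $x$ should minimize the expected validation loss. The randomness is already in the data. Our results apply to generic $\psi$ once there are enough labels.

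### 1.2 Related Work

Implicit gradient methods [2], including their extension to populations [3], assume a strongly convex LL problem. Penalty methods extend to Polyak–Łojasiewicz and error-bound conditions [4, 5]. Under such conditions and further regularity, Kwon et al. [5] prove that the penalty gradient has error $O(1/\gamma)$. For weakly convex lower levels, the recent complexity bounds in [6] concern a fixed relaxation. Other works smooth the problem by Gaussian convolution in $x$ [7] or through a Gibbs distribution [8].

The closest results concern perturbed optimizers. The stability lemmas for non-convex follow-the-perturbed-leader [9, 10] show that a random linear term makes the expected minimizer Lipschitz. This is essentially the case $k=1$ of our theorem, which we do not claim as new. Higher smoothness is known when the noise is added to the very parameters being differentiated [11]. In semi-discrete optimal transport, cell masses are known to have Hölder derivatives under geometric assumptions, with constants that depend on the finite set [12].

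In economics, Debreu [13] asked whether a dispersed population with non-convex preferences has a $C^1$ mean demand. Continuity follows from conditions that separate pairs of choices [14, 15]. Differentiability was obtained for price-dispersed preferences [16], where a change of prices is equivalent to a change of type. We know of no earlier result that gives bounded derivatives beyond the first for arbitrary smooth dependence on $x$, uniformly over feasible sets.

Our proof borrows three ideas. The first is Kergin interpolation [17, 18], which was used in [19] to control colliding critical points of random fields. The second is the sign of the mixed derivatives of choice probabilities [20]. The third is the integration by parts that bounds Hessian measures [21].

### 1.3 Contributions

All results concern the averaged problem (BLO), with smooth data and a smooth, compactly supported density.

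1. We introduce an interpolation condition, called $k$-richness, and prove that it makes $\Phi$ of class $C^{k-1,1}$, uniformly in $\mathcal Y$ and $n$. No convexity, error bound or constraint qualification is needed.
2. We show that the order is sharp. For random-coefficient models, we also show that interpolation on $k+1$ points is necessary for such a theorem.
3. For $k\ge2$, we bound the errors of relaxation, penalization and discretization relative to (BLO) itself. The last two bounds include gradients.
4. For $k\ge2$, we give a method whose step size and iteration count do not depend on the grid or the penalty parameter. For model (1.1), we also derive an exact gradient formula on any grid that uses only a follower's best response and one runner-up.

## 2 Smoothing by Heterogeneity

Fix an integer $k\ge1$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^m$, let $\Theta=[0,1]^d$, and let $\mathcal U=\{x:\operatorname{dist}(x,\mathcal X)<1\}$. The unit sizes are normalizations.

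**Assumption 2.1.** For some $L>2$, the following hold.

(a) The set $\mathcal X$ is nonempty, closed and convex. The set $\mathcal Y\subseteq\mathbb B$ is nonempty and compact.

(b) The functions $f$ and $g$ are $C^\infty$ near $\mathcal U\times\mathbb B$ and $\mathcal U\times\mathbb B\times\Theta$, respectively. The type $\theta$ has a $C^\infty$ density $\rho$ supported in $[1/L,1-1/L]^d$.

(c) On these sets, $f$, $g$, $\rho$ and their derivatives up to order $(k+1)^3$ have operator norm at most $L$.

The ways in which a change of type can alter the LL cost are described by

$$
\phi=(\phi_0,\ldots,\phi_d):=(1,\partial_{\theta_1}g,\ldots,\partial_{\theta_d}g).
$$

We view $\phi$ as a function of $y$ and suppress its dependence on $(x,\theta)$.

**Assumption 2.2 ($k$-richness).** For every $x\in\mathcal U$ and every monomial $q(y)$, the following hold.

(a) If $\deg q\le k$, then for all $\theta\in\Theta$ and all $y_0,\ldots,y_k\in\mathbb B$ there is $\beta\in\mathbb R^{d+1}$ with $\|\beta\|\le L$ and $\langle\beta,\phi(y_i)\rangle=q(y_i)$ for every $i$.

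(b) If $\deg q\le k-1$ and only $k$ points $y_1,\ldots,y_k$ are given, such a $\beta$ can be chosen as a smooth function of $(y_1,\ldots,y_k,\theta)$, with derivatives up to order $(k+1)^3$ bounded by $L$.

Thus a change of type only has to imitate a deformation of $g$ at $k+1$ points at a time.

Throughout, $C$ denotes a constant bounded by $(Lmd)^{c(k)}$, where $c(k)$ depends only on $k$. Its value may change from line to line. **It never depends on $n$, on $\mathcal Y$, or on a grid.**

**Proposition 2.1.** Assumption 2.2 holds in each of the following cases.

(a) $g=\bar g(x,y)+\sigma\sum_{1\le|\nu|\le k}\theta_\nu y^\nu$, with $0<\sigma\le1$.

(b) $k=2$ and $g$ is given by (1.1), with $0<\sigma\le1$.

(c) $g=\bar g(x,y)+\langle\theta,\psi(y)\rangle$, where $d\ge\binom{m+k}{k}-1+(k+1)m$ and $\psi$ belongs to a certain open dense subset of $C^\infty(\mathbb B,\mathbb R^d)$.

The constant in Assumption 2.2 is $O(1/\sigma)$ in (a) and (b). In (c) it depends on $\psi$.

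*Proof.* See Appendix A.1. ∎

### 2.1 Averaged Value Function and Its Properties

For $(x,s)\in\mathcal U\times(-2,2)$, define

$$
W(x,s):=\mathbb E_\theta\min_{y\in\mathcal Y}\big\{g(x,y,\theta)+s f(x,y)\big\}.
$$

The following theorem is our main result.

**Theorem 2.1.** Under Assumptions 2.1 and 2.2, the following statements hold.

(a) For every $(x,s)$, the minimizer in the definition of $W$ is unique almost surely. In particular, $\Phi$ does not depend on how ties are broken.

(b) The function $W$ is of class $C^k$. Its derivatives of orders $1,\ldots,k$ are bounded by $C$, and $D^kW$ is $C$-Lipschitz.

(c) We have $\Phi=\partial_sW(\cdot,0)$. Hence $\Phi$ is of class $C^{k-1}$, and $D^{k-1}\Phi$ is $C$-Lipschitz. If $k\ge2$, then $\nabla\Phi$ is $C$-Lipschitz.

*Proof.* See Appendix A.1. ∎

The main idea is to work on a grid, with an entropy-regularized minimum over the simplex. A derivative of order $j$ is then a sum over $j$-tuples of grid points. Terms with distinct points have positive weights, which measure near-ties between $j$ choices. Terms with repeated points have no fixed sign and cannot be estimated one by one. A determinant identity, combined with integration by parts in $\theta$, removes all terms with repeated points. What remains are products of two alternating functions. Interpolation bounds these products by squared determinants of $\phi$, and a second integration by parts bounds the total weight of the squared determinants.

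Taking $f$ to be a coordinate of $y$ shows that the mean response $\mathbb E\,y^*(x,\theta)$ is $C^{k-1,1}$. The same therefore holds for a smooth UL cost evaluated at the mean response, which is the form used in [1].

The next result shows that the order cannot be improved.

**Proposition 2.2.** Let $\rho$ be as in Assumption 2.1 and let $\psi$ be smooth. Suppose that $\psi(y_0),\ldots,\psi(y_j)$ are affinely dependent for some $j+1$ distinct points of $\mathbb B$. Then there are a finite set $\mathcal Y$ and smooth $f,\bar g$ such that, for $g=\bar g+\langle\theta,\psi\rangle$, the function $\Phi$ is not of class $C^{j-1}$.

*Proof.* See Appendix A.1. ∎

With $j=k$, this shows that interpolation on $k+1$ points is necessary in random-coefficient models. With $j=k+1$ and collinear points, it shows that $\Phi$ need not be $C^k$ in cases (a) and (b) of Proposition 2.1. Each polynomial degree therefore guarantees exactly one more derivative. In particular, a random linear term alone does not make $\Phi$ continuously differentiable.

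The theorem also gives one form of the smoothing that Debreu asked for.

**Corollary 2.1.** Let $u\in C^\infty(\mathbb R^m)$ be any utility, let $\sigma>0$, and let $\rho$ be as in Assumption 2.1. Suppose that consumer $\theta$ maximizes $u(z)+\sigma\sum_{1\le|\nu|\le k}\theta_\nu z^\nu$ over $\{z\ge0:\langle\pi,z\rangle\le w\}$. Then mean demand is locally $C^{k-1,1}$ in the positive prices $\pi$ and the positive wealth $w$.

*Proof.* Substitute $z_i=wy_i/\pi_i$, which turns the budget set into a fixed simplex. The functions $\phi_\alpha$ become the monomials of degree at most $k$, multiplied by factors that are locally bounded away from zero. Both assumptions hold locally after rescaling $x=(\pi,w)$. Apply Theorem 2.1 with $f=wy_i/\pi_i$. ∎

### 2.2 Relaxed, Penalized and Discretized Problems

Let $V(x,\theta)=\min_{y\in\mathcal Y}g(x,y,\theta)$. The value-function relaxation and the value-function penalty have the objectives

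$$
\Phi^{\epsilon}(x):=\mathbb E\min\{f(x,y):y\in\mathcal Y,\ g(x,y,\theta)\le V(x,\theta)+\epsilon\},
\tag{BLO-VF}
$$

$$
\Phi_\gamma(x):=\mathbb E\min_{y\in\mathcal Y}\big\{f(x,y)+\gamma\,(g(x,y,\theta)-V(x,\theta))\big\}.
\tag{BLO-PEN}
$$

As in [1], let $\widetilde{\mathcal Y}=\{y^{(1)},\ldots,y^{(N)}\}\subseteq\mathcal Y$ cover $\mathcal Y$ with radius $r\le1$. Such a set exists with $N\le(3/r)^m$. We write $\widetilde W$, $\widetilde\Phi$ and $\widetilde\Phi_\gamma$ for the functions obtained by replacing $\mathcal Y$ with $\widetilde{\mathcal Y}$. Theorem 2.1 applies to them with the same constants.

## 3 Equivalence Between Different Problems

We now compare each of these problems directly with (BLO).

**Theorem 3.1.** Suppose Assumptions 2.1 and 2.2 hold with $k\ge2$. For all $x\in\mathcal X$, $\gamma\ge1$ and $\epsilon,r\in(0,1]$, the following bounds hold.

(a) $|\Phi_\gamma(x)-\Phi(x)|+\|\nabla\Phi_\gamma(x)-\nabla\Phi(x)\|\le C/\gamma$.

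(b) $0\le\Phi(x)-\Phi^\epsilon(x)\le C\sqrt\epsilon$.

(c) $|\widetilde\Phi(x)-\Phi(x)|\le Cr^{k/(k+1)}$ and $\|\nabla\widetilde\Phi(x)-\nabla\Phi(x)\|\le Cr^{(k-1)/(k+1)}$.

*Proof.* See Appendix A.2. ∎

The orders in (a) and (b) are those of the strongly convex case. The bounds are uniform in $x$, so approximate global solutions transfer between all of these problems. Applying (a) on the grid and then (c) gives

$$
\|\nabla\widetilde\Phi_\gamma(x)-\nabla\Phi(x)\|\le C\big(\gamma^{-1}+r^{(k-1)/(k+1)}\big).
$$

A stationary point of the discretized penalty problem is therefore an approximate stationary point of (BLO), and conversely.

## 4 Algorithm and Convergence Results

We give two gradient estimators. For a sampled type $\theta$, let $y$ minimize $g(x,\cdot,\theta)$ over $\widetilde{\mathcal Y}$. The first estimator is the usual penalty gradient.

**Lemma 4.1.** Suppose Assumptions 2.1 and 2.2 hold and $\gamma\ge1$. Let $z$ minimize $f(x,\cdot)+\gamma g(x,\cdot,\theta)$ over $\widetilde{\mathcal Y}$, and set

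$$
H_{\rm P}:=\nabla_xf(x,z)+\gamma\big(\nabla_xg(x,z,\theta)-\nabla_xg(x,y,\theta)\big).
$$

Then $\mathbb EH_{\rm P}=\nabla\widetilde\Phi_\gamma(x)$ and $\mathbb E\|H_{\rm P}\|^2\le C\gamma$.

*Proof.* See Appendix A.3. ∎

For model (1.1), the penalty parameter can be removed altogether. Define the *runner-up* $z$ and the score $S$ by

$$
z:=\arg\min_{z'\in\widetilde{\mathcal Y}\setminus\{y\}}\frac{g(x,z',\theta)-g(x,y,\theta)}{\|z'-y\|^2},\qquad
S:=2\langle y,\nabla_a\log\rho(\theta)\rangle-\partial_c\log\rho(\theta).
$$

**Proposition 4.1.** Suppose Assumption 2.1 holds, $g$ is given by (1.1) with $\sigma\ge1/L$, and $N\ge2$. Set

$$
H_{\rm R}:=\nabla_xf(x,y)-\frac{S}{2\sigma}\cdot\frac{\big(f(x,z)-f(x,y)\big)\big(\nabla_x\bar g(x,z)-\nabla_x\bar g(x,y)\big)}{\|z-y\|^2}.
$$

Then $\mathbb EH_{\rm R}=\nabla\widetilde\Phi(x)$ and $\mathbb E\|H_{\rm R}\|^2\le C$.

*Proof.* See Appendix A.3. ∎

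This formula accounts for followers who move slightly and for followers who jump. It needs no Hessian and no multiplier.

> **Algorithm 1 (Discretized population gradient method).**
>
> **Step 0: Initialization.** Choose $\widetilde{\mathcal Y}$, a point $x_0\in\mathcal X$, a step size $\alpha$, a batch size $b$ and a horizon $T$. Set $t=0$.
>
> **Step 1: Estimate the gradient.** Draw $b$ independent types. Let $H_t$ be the average of the resulting values of $H_{\rm P}$, or of $H_{\rm R}$, at $x_t$.
>
> **Step 2: Update.** Set $x_{t+1}=\operatorname{Proj}_{\mathcal X}(x_t-\alpha H_t)$ and increase $t$ by one.
>
> **Step 3: Termination check.** If $t<T$, return to Step 1. Otherwise, output $\hat x$ chosen uniformly from $x_0,\ldots,x_{T-1}$.

We measure stationarity by the projected gradient of the original objective, defined with the full set $\mathcal Y$:

$$
\mathcal G(x):=\alpha^{-1}\big(x-\operatorname{Proj}_{\mathcal X}(x-\alpha\nabla\Phi(x))\big).
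$$

**Theorem 4.1.** Suppose Assumptions 2.1 and 2.2 hold with $k\ge2$, and let $\epsilon\in(0,1]$. For suitable constants $C$, choose

$$
\alpha=1/C,\qquad T=\lceil C\epsilon^{-2}\rceil,\qquad r\le(\epsilon/C)^{(k+1)/(k-1)}.
$$

Then $\mathbb E\|\mathcal G(\hat x)\|^2\le\epsilon^2$ in each of the following cases.

1. The method uses $H_{\rm P}$, with $\gamma=C/\epsilon$ and $b=\lceil C\epsilon^{-3}\rceil$. It samples $O(\epsilon^{-5})$ followers.
2. The hypotheses of Proposition 4.1 hold, and the method uses $H_{\rm R}$ with $b=\lceil C\epsilon^{-2}\rceil$. It samples $O(\epsilon^{-4})$ followers.

Each sample costs $O(N)$ function values and three gradients in $x$.

*Proof.* See Appendix A.3. ∎

The sample count in the second case has the same order as that of single-level stochastic gradient descent. Refining the grid changes neither the step size nor the number of iterations.

## 5 Conclusion

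We showed that a $k$-rich population makes the objective of a non-convex, constrained bilevel problem $C^{k-1,1}$, and that no higher integer order can be guaranteed. For $k\ge2$, penalization and discretization then approximate the gradient of the original averaged problem.

The results do not make the single-follower problem smooth. Our bounds grow polynomially in $1/\sigma$, and some growth is unavoidable because the limit can be discontinuous. The grid remains exponential in $m$. We have not tried to minimize the number of derivatives in Assumption 2.1, and we do not claim that the rates in Theorems 3.1(c) and 4.1 are optimal. Feasible sets whose topology changes with $x$ remain open.

## A Proofs

### A.1 Proofs of Section 2

We use the following known result [17, 18]. For a smooth function $h$ and points $\mathbf y=(y_1,\ldots,y_j)\in\mathbb B^j$, with repetitions allowed, define

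$$
K_{\mathbf y}h(y):=\sum_{l=0}^{j-1}\int_{\Sigma_l}D^lh\Big(\sum_{i=1}^{l+1}t_iy_i\Big)[y-y_1,\ldots,y-y_l]\,dt.
\tag{A.1}
$$

Here $\Sigma_l$ is the standard $l$-simplex, with uniform measure of total mass $1/l!$. Then $K_{\mathbf y}$ is a linear projection onto the polynomials of degree at most $j-1$, and $K_{\mathbf y}h(y_i)=h(y_i)$ for every $i$.

**Proof of Proposition 2.1.**

(a) Every monomial of degree at most $k$ is a constant multiple of some $\phi_\alpha$.

(b) Affine functions lie in the span of $\phi$, which gives Assumption 2.2(b). It remains to interpolate a quadratic monomial $q$ at three points. Let $\ell$ be a line through $y_0$ and $y_1$, with unit direction $e$. The function $q(y)-q(e)\|y\|^2$ is affine on $\ell$. Subtracting an affine function with bounded coefficients gives a quadratic $q'$ that vanishes on $\ell$. Hence $|q'(y_2)|=O(\operatorname{dist}(y_2,\ell))$. An affine function with bounded slope that vanishes on $\ell$ therefore matches $q'$ at $y_2$.

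(c) Let $D=\binom{m+k}{k}-1$. For $\mathbf y\in\mathbb B^{k+1}$, let $Q(\mathbf y)\in\mathbb R^{D\times d}$ contain the nonconstant coefficients of the polynomials $K_{\mathbf y}\psi_\alpha$. Suppose that $Q$ has rank $D$ everywhere. Its pseudoinverse is then smooth, and it interpolates each monomial up to an additive constant that depends smoothly on $\mathbf y$. The function $\phi_0=1$ absorbs this constant. This proves Assumption 2.2(a), and repeating a point gives (b).

The rank condition is open by compactness. For density, note that adding polynomials of degree at most $k$ to $\psi$ translates $Q$ by an arbitrary constant matrix. The rank-deficient matrices form finitely many manifolds of codimension at least $d-D+1>(k+1)m$. The translations for which $Q$ meets them thus form a null set. ∎

**Notation for the proof of Theorem 2.1.** Fix $(x,s)$. We consider smooth functions of $(y_1,\ldots,y_j,\theta)\in\mathbb B^j\times\Theta$, with $j\le k+1$.

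- A function is *$t$-tame* if all its partial derivatives of order at most $t$ are bounded by $C$.
- It is *alternating* if it changes sign when two of the $y_i$ are exchanged. For $j=1$, every function is alternating.
- The product $F\otimes F'$ uses disjoint $y$-arguments and the same $\theta$.
- The operators $\operatorname{Sym}$ and $\operatorname{Alt}$ average over permutations of the $y_i$, without and with signs. If $E$ is alternating, then $\operatorname{Sym}(AE)=\operatorname{Alt}(A)E$.

For a list $\mathbf p=(p_1,\ldots,p_j)$ of functions of $(y,\theta)$, put $\Delta[\mathbf p]=\det(p_b(y_a))_{a,b}$. Let $\mathbf p_{\hat\imath}$ be the list without $p_i$. Expansion along the first row gives

$$
\Delta[\mathbf p]=\sum_{i=1}^j(-1)^{i-1}\,p_i\otimes\Delta[\mathbf p_{\hat\imath}].
\tag{A.2}
$$

Finally, set $G_1=1$ and

$$
G_j:=\sum_{1\le\alpha_2<\cdots<\alpha_j\le d}\Delta[1,\phi_{\alpha_2},\ldots,\phi_{\alpha_j}]^2 .
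$$

**Lemma A.1.** Let $E$ be alternating in $j$ points and $t$-tame, where $k(k+1)\le t\le(k+1)^3$.

(a) If $j\le k+1$, then $|E|\le C\sqrt{G_j}$.

(b) If $j\le k$, then $E$ is a sum of at most $C$ terms $c\,\Delta[\mathbf p]$, where $\mathbf p$ is a list of components of $\phi$ and $c$ is $(t-k(k-1))$-tame.

*Proof.* Fix $\mathbf y$ and $\theta$. In $K_{\mathbf y}h$, replace each monomial by its interpolant from Assumption 2.2, repeating points if necessary. Use part (b) of that assumption when $j\le k$. This gives linear functionals $\mu_0,\ldots,\mu_d$ such that

$$
h(y_i)=\sum_{\alpha=0}^d\mu_\alpha(h)\,\phi_\alpha(y_i)\qquad(i=1,\ldots,j)
$$

for every smooth $h$. Apply this identity in each argument of $E$. The coefficients $c_{\boldsymbol\alpha}=(\mu_{\alpha_1}\otimes\cdots\otimes\mu_{\alpha_j})E$ are antisymmetric in $\boldsymbol\alpha$, so

$$
E(\mathbf y,\theta)=\sum_{\alpha_1<\cdots<\alpha_j}c_{\boldsymbol\alpha}(\mathbf y,\theta)\,\Delta[\phi_{\alpha_1},\ldots,\phi_{\alpha_j}](\mathbf y).
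$$

By (A.1), each $c_{\boldsymbol\alpha}$ is a sum of at most $C$ terms. Each term is a product of entries of the vectors $\beta$, a polynomial in $\mathbf y$, and an integral of a derivative of $E$. That derivative has order at most $j(j-1)$ and is evaluated at convex combinations of the $y_i$. Hence $|c_{\boldsymbol\alpha}|\le C$. When $j\le k$, the vectors $\beta$ have bounded derivatives, and differentiating under the integral proves (b).

For (a), apply (A.2) to $\Delta[1,\mathbf p]$ at $(y_1,y_1,y_2,\ldots,y_j)$, where it vanishes. This gives

$$
\Delta[\mathbf p]=\sum_i(-1)^{i-1}p_i(y_1)\,\Delta[1,\mathbf p_{\hat\imath}].
$$

Thus $|\Delta[\mathbf p]|\le C\sqrt{G_j}$ for every list of components of $\phi$, and (a) follows. ∎

Now let $\{y^{(1)},\ldots,y^{(N)}\}\subseteq\mathbb B$ be any finite set and let $\tau>0$. Define

$$
M(v):=-\tau\log\sum_{i=1}^Ne^{-v_i/\tau},\qquad v_i(\theta):=g(x,y^{(i)},\theta)+sf(x,y^{(i)}).
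$$

The weights $P_i=\partial_iM$ are positive and sum to one. For *distinct* indices, direct differentiation gives

$$
\partial_{i_1}\cdots\partial_{i_j}M=(j-1)!\,\tau^{1-j}P_{i_1}\cdots P_{i_j}\ge0.
\tag{A.3}
$$

For a function $F$ of $j\ge1$ points that vanishes near $\partial\Theta$, put

$$
\mathcal I(F):=\int_\Theta\ \sum_{i_1,\ldots,i_j=1}^NF(y^{(i_1)},\ldots,y^{(i_j)},\theta)\,(\partial_{i_1}\cdots\partial_{i_j}M)(v(\theta))\,d\theta .
$$

This functional obeys three rules.

- **(R1)** $\mathcal I(F)=\mathcal I(\operatorname{Sym}F)$.
- **(R2)** $\mathcal I(1\otimes F)=0$, and $\mathcal I(\phi_\alpha\otimes F)=-\mathcal I(\partial_{\theta_\alpha}F)$ for $\alpha\ge1$.
- **(R3)** If $|F|\le F'$ and $F'$ vanishes whenever two points coincide, then $|\mathcal I(F)|\le\mathcal I(F')$.

Rule (R1) is the symmetry of derivatives, and (R3) follows from (A.3). The first part of (R2) follows by differentiating $\sum_i\partial_iM=1$. The second follows from $\partial_{\theta_\alpha}v_i=\phi_\alpha(y^{(i)})$, the chain rule and integration by parts.

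In the next two lemmas, $C$ is independent of $\tau$ and of the finite set.

**Lemma A.2.** Let $A$ and $E$ be $k(k+1)$-tame functions of $j\le k+1$ points. Suppose that $E$ is alternating and that $A$ vanishes for $\theta\notin\operatorname{supp}\rho$. Then $|\mathcal I(AE)|\le C$.

*Proof.* Choose $(k+1)^3$-tame cutoffs $\chi_1,\ldots,\chi_{k+1}:\Theta\to[0,1]$ that vanish near $\partial\Theta$, with $\chi_{k+1}=1$ on $\operatorname{supp}\rho$ and $\chi_{j-1}=1$ on $\operatorname{supp}\chi_j$. Products of one-dimensional cutoffs suffice. Put $\mathcal T_j=\mathcal I(\chi_jG_j)$.

Suppose only that $A$ vanishes wherever $\chi_j\ne1$. Lemma A.1(a), applied to both $\operatorname{Alt}(A)$ and $E$, gives $|\operatorname{Sym}(AE)|\le C\chi_jG_j$. By (R1) and (R3),

$$
|\mathcal I(AE)|\le C\,\mathcal T_j.
\tag{A.4}
$$

It remains to bound $\mathcal T_j$. We have $\mathcal T_1=\int\chi_1\le1$. For $j\ge2$, consider one term $\Delta[\mathbf p]^2$ of $G_j$, so that $p_1=1$. Let $B=\prod_{i=2}^jp_i(y_i)$. This function does not depend on $y_1$, and $\Delta[\mathbf p]=j!\operatorname{Alt}(B)$. By (R1) and (A.2),

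$$
\mathcal I\big(\chi_j\Delta[\mathbf p]^2\big)=j!\,\mathcal I\big(\chi_jB\,\Delta[\mathbf p]\big)=j!\sum_{i=1}^j(-1)^{i-1}\,\mathcal I\big(p_i\otimes(\chi_jB\,\Delta[\mathbf p_{\hat\imath}])\big).
$$

Apply (R2) and the product rule. Each summand becomes zero or a sum of two terms $\mathcal I(A'E')$ in $j-1$ points. Here $E'$ is $\Delta[\mathbf p_{\hat\imath}]$ or one of its $\theta$-derivatives, so it is alternating. Both factors are $k(k+1)$-tame, and $A'$ vanishes outside $\operatorname{supp}\chi_j$. Inequality (A.4) gives $\mathcal T_j\le C\mathcal T_{j-1}$. Hence $\mathcal T_j\le C$ for all $j\le k+1$. ∎

**Lemma A.3.** Let $j\ge1$, $l\ge0$ and $j+l\le k+1$, and put $t_l=k(k+1)+lk^2$. Let $A,E$ be as in Lemma A.2, and let $h_1,\ldots,h_l$ be functions of $(y,\theta)$. If all these functions are $t_l$-tame, then

$$
\big|\mathcal I\big(h_1\otimes\cdots\otimes h_l\otimes(AE)\big)\big|\le C.
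$$

*Proof.* We use induction on $l$, for all admissible $j$ at once. The case $l=0$ is Lemma A.2.

Let $l\ge1$, so that $j\le k$. By Lemma A.1(b), we may assume that $E=\Delta[\mathbf p]$ for a list of components of $\phi$, with $A$ now $(t_l-k(k-1))$-tame. Applying (A.2) to $\Delta[h_l,\mathbf p]$ yields

$$
h_l\otimes\big(A\,\Delta[\mathbf p]\big)=(1\otimes A)\,\Delta[h_l,\mathbf p]+\sum_{i=1}^j(-1)^{i-1}\,p_i\otimes\big(A\,\Delta[h_l,\mathbf p_{\hat\imath}]\big).
$$

Tensor this identity with $h_1\otimes\cdots\otimes h_{l-1}$ and apply $\mathcal I$.

The first term has the form in the statement, with parameters $(j+1,l-1)$. In each remaining term, move $p_i$ to the front by (R1) and remove it by (R2). The result is zero or a sum of at most $l+1$ terms with parameters $(j,l-1)$, in each of which one factor has been differentiated in $\theta$. Such a derivative preserves alternation and does not enlarge supports.

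Since $k(k-1)+1\le k^2$, all factors are $t_{l-1}$-tame. The induction hypothesis applies to every term. ∎

**Proof of Theorem 2.1.**

(a) The function $\theta\mapsto\min_{\mathcal Y}(g+sf)$ is Lipschitz, so it is differentiable almost everywhere. At an interior point of differentiability, its gradient equals $\nabla_\theta g(x,y,\theta)$ for every minimizer $y$. Thus $\phi$ takes the same value at all minimizers. Assumption 2.2(a), applied to the coordinate functions, shows that these minimizers coincide.

(b) For a finite set and $\tau>0$, let $W_\tau(x,s)=\int M(v(\theta))\rho(\theta)\,d\theta$. Differentiate $W_\tau$ between $1$ and $k+1$ times along a unit direction in $(x,s)$. The chain rule gives at most $C$ terms of the form

$$
\mathcal I\big(h_1\otimes\cdots\otimes h_l\otimes(\rho\,h_{l+1})\big),\qquad 0\le l\le k,
$$

where each $h_i$ is a directional derivative of $g+sf$ of order at most $k+1$. Since $t_k+k+1\le(k+1)^3$, each $h_i$ is $t_k$-tame. Its bounds do not involve $n$, because Assumption 2.1 uses operator norms.

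Lemma A.3, with $j=1$, $A=\rho$ and $E=h_{l+1}$, bounds every term by $C$. By polarization, $\|D^iW_\tau\|\le C$ for $1\le i\le k+1$.

Now take finite subsets of $\mathcal Y$ whose covering radii tend to zero, and choose $\tau$ so that $\tau\log N\to0$. Since $|M(v)-\min_iv_i|\le\tau\log N$, the functions $W_\tau$ converge uniformly to $W$. By the Arzelà–Ascoli theorem, their derivatives up to order $k$ converge locally uniformly. The domain is convex, so each $D^kW_\tau$ is $C$-Lipschitz. The bounds pass to the limit.

(c) Let $y_s$ denote the minimizer from (a). Danskin's theorem and dominated convergence give

$$
\partial_sW(x,s)=\mathbb Ef(x,y_s),\qquad\nabla_xW(x,s)=\mathbb E\,\nabla_x(g+sf)(x,y_s,\theta).
\tag{A.5}
$$

Setting $s=0$ gives $\Phi=\partial_sW(\cdot,0)$. The remaining claims follow from (b). ∎

**Proof of Proposition 2.2.** Passing to a minimal dependent subset can only decrease $j$, which strengthens the conclusion. We may therefore assume that the set is minimal.

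Put $t_i=\langle\theta,\psi(y_0)-\psi(y_i)\rangle$. The linear forms $t_1,\ldots,t_{j-1}$ are linearly independent, so they have a continuous joint density $\varpi$. Moreover, $t_j=\ell(t_1,\ldots,t_{j-1})$ for a linear function $\ell$.

Let $\mathcal Y=\{y_0,\ldots,y_j\}$, and let $\mathcal X$ be a large ball in $\mathbb R^j$. Choose polynomials $\bar g$ and $f$ with

$$
\bar g(x,y_0)=0,\quad f(y_0)=1,\qquad \bar g(x,y_i)=x_i,\quad f(y_i)=0\quad(i\ge1).
$$

If $j=1$, then $\Phi$ jumps at $x_1=0$. If $j\ge2$, then $\Phi(x)=\Pr[t_i<x_i\text{ for all }i]$. Write $x'=(x_1,\ldots,x_{j-1})$. Were $\Phi$ of class $C^{j-1}$, mixed difference quotients would give

$$
\partial_1\cdots\partial_{j-1}\Phi(x)=\varpi(x')\,\mathbf 1\{\ell(x')<x_j\}\qquad\text{for }x_j\ne\ell(x').
$$

This function jumps across $x_j=\ell(x')$ wherever $\varpi(x')>0$, a contradiction. ∎

### A.2 Proofs of Section 3

**Proof of Theorem 3.1.**

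(a) We have

$$
\Phi_\gamma(x)=\gamma\big(W(x,1/\gamma)-W(x,0)\big)=\int_0^1\partial_sW(x,t/\gamma)\,dt.
$$

For $k\ge2$, both $\partial_sW$ and $\nabla_x\partial_sW$ are $C$-Lipschitz by Theorem 2.1. This gives both bounds.

(b) The exact response is feasible for the relaxation, so $\Phi^\epsilon\le\Phi$. Every feasible point of the relaxation satisfies $f\ge f+\gamma(g-V)-\gamma\epsilon$. Hence $\Phi^\epsilon\ge\Phi_\gamma-\gamma\epsilon$. Apply (a) with $\gamma=\epsilon^{-1/2}$.

(c) Since $g+sf$ is $3L$-Lipschitz in $y$, we have $0\le\widetilde W-W\le3Lr$. For a unit vector $u\in\mathbb R^{n+1}$, put

$$
e(t)=(\widetilde W-W)\big((x,0)+tu\big),\qquad|t|\le t_0:=\tfrac12r^{1/(k+1)}.
$$

By Theorem 2.1, $e$ differs from its Taylor polynomial of degree $k$ by at most $Ct_0^{k+1}\le Cr$. That polynomial is therefore bounded by $Cr$ on $[-t_0,t_0]$. Equivalence of norms on polynomials of degree at most $k$ gives $|e^{(i)}(0)|\le Cr\,t_0^{-i}$ for $i=1,2$.

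This holds for every $u$, so it bounds the gradient and the Hessian of $\widetilde W-W$ at $(x,0)$. Their $s$-component and $(x,s)$-block are $\widetilde\Phi-\Phi$ and $\nabla\widetilde\Phi-\nabla\Phi$, respectively. ∎

### A.3 Proofs of Section 4

In this subsection we write $f_i=f(x,y^{(i)})$.

**Proof of Lemma 4.1.** The expectation follows from (A.5). Since $\|H_{\rm P}\|\le L+\gamma L\|z-y\|$ and $\|z-y\|\le2$, it suffices to prove that $\mathbb E\|z-y\|\le C/\gamma$.

Let $\zeta_i$ be independent standard Gumbel variables. Let $I(s)$ minimize $v_i-\tau\zeta_i$, with $v_i=g(x,y^{(i)},\theta)+sf_i$. Given $\theta$, the index $I(s)$ equals $i$ with probability $P_i(v)$.

Suppose that $I(s)=i$ and $I(s+\eta)=j\ne i$. Then $i$ wins at $s$, but it stops winning when $v_j$ alone is lowered by $\eta|f_i-f_j|$. The conditional probability of this event is at most

$$
P_i(v)-P_i\big(v-\eta|f_i-f_j|\,\mathbf e_j\big)=\eta\,|f_i-f_j|\,\partial_i\partial_jM(v)+O_{\tau,N}(\eta^2).
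$$

Since $|f_i-f_j|\le L\|y^{(i)}-y^{(j)}\|$, we obtain

$$
\mathbb E\big\|y^{(I(s+\eta))}-y^{(I(s))}\big\|\le L\eta\,\mathcal I\big(\rho\,\|y_1-y_2\|^2\big)+O_{\tau,N}(\eta^2).
$$

Each coordinate of $y_1-y_2$ is alternating, so Lemma A.2 bounds the first term by $C\eta$. Sum over a partition of $[0,1/\gamma]$ and let its mesh tend to zero. Then let $\tau\to0$, using the almost sure uniqueness of $y$ and $z$. ∎

**Proof of Proposition 4.1.** For $w\in\mathbb R^N$, set

$$
u_i=w_i+\sigma\big(\langle a,y^{(i)}\rangle+c\|y^{(i)}\|^2\big),\qquad\kappa_i=\min_{j\ne i}\frac{u_j-u_i}{\|y^{(j)}-y^{(i)}\|^2}.
$$

The share of point $i$ is $\pi_i(w)=\Pr[\kappa_i>0]$, and $\pi$ is the gradient of $w\mapsto\mathbb E\min_iu_i$.

Let $\beta_i=(-2y^{(i)},1)$. Replacing $\theta$ by $\theta+t\beta_i$ increases $u_j-u_i$ by $\sigma t\|y^{(j)}-y^{(i)}\|^2$, so it increases $\kappa_i$ by $\sigma t$. Integration by parts along $\beta_i$ gives

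$$
\pi_i(w)=-\frac1\sigma\int\max\{\kappa_i,0\}\,\langle\beta_i,\nabla\rho\rangle\,d\theta .
$$

The quotients that define $\kappa_i$ are affine in $\theta$. Their gradients are distinct, because $v\mapsto v/\|v\|^2$ is injective. Thus, for fixed $w$ and almost every $\theta$, the minimizing index is unique and $\kappa_i\ne0$.

By dominated convergence, $\pi_i$ is differentiable at $w$. Take $w_i=\bar g(x,y^{(i)})$. Since $\nabla\rho=0$ wherever $\rho=0$, we obtain for $j\ne i$

$$
J_{ij}:=\frac{\partial\pi_i}{\partial w_j}=\frac{\mathbb E\big[S\,\mathbf 1\{y=y^{(i)},\,z=y^{(j)}\}\big]}{\sigma\|y^{(j)}-y^{(i)}\|^2}.
$$

The Jacobian $J$ is symmetric, because it is the derivative of a gradient. Its rows sum to zero, because adding a constant to $w$ leaves $\pi$ unchanged. Differentiating $\widetilde\Phi=\sum_i\pi_if_i$ therefore yields

$$
\nabla\widetilde\Phi=\sum_i\pi_i\nabla_xf_i-\frac12\sum_{i\ne j}J_{ij}\,(f_j-f_i)(\nabla_xw_j-\nabla_xw_i)=\mathbb EH_{\rm R}.
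$$

For the second moment, $\|H_{\rm R}\|\le L+L^2|S|/(2\sigma)$. A nonnegative function on $\mathbb R^d$ with Hessian bounded by $L$ satisfies $\|\nabla\rho\|^2\le2L\rho$. Hence

$$
\mathbb ES^2\le5\int_{\{\rho>0\}}\frac{\|\nabla\rho\|^2}{\rho}\,d\theta\le10L.\qquad∎
$$

**Proof of Theorem 4.1.** We follow the standard analysis of projected stochastic gradient descent [22]. By Theorem 2.1, we can choose $\alpha=1/C$ so that $\nabla\widetilde\Phi$ is $\alpha^{-1}$-Lipschitz. Put $e_t=H_t-\nabla\widetilde\Phi(x_t)$ and $D_t=(x_t-x_{t+1})/\alpha$.

The optimality condition of the projection gives $\langle H_t,D_t\rangle\ge\|D_t\|^2$. Therefore

$$
\widetilde\Phi(x_{t+1})\le\widetilde\Phi(x_t)-\frac\alpha2\|D_t\|^2+\alpha\langle e_t,D_t\rangle\le\widetilde\Phi(x_t)-\frac\alpha4\|D_t\|^2+\alpha\|e_t\|^2 .
$$

Summing and using $|\widetilde\Phi|\le L$, we obtain

$$
\frac1T\sum_{t<T}\mathbb E\|D_t\|^2\le\frac{8L}{\alpha T}+4\max_t\mathbb E\|e_t\|^2.
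$$

The projection is nonexpansive, so $\|\mathcal G(x_t)\|\le\|D_t\|+\|e_t\|+\|\nabla\widetilde\Phi(x_t)-\nabla\Phi(x_t)\|$. By Theorem 3.1(c),

$$
\mathbb E\|\mathcal G(\hat x)\|^2\le C\Big(\frac1T+\max_t\mathbb E\|e_t\|^2+r^{2(k-1)/(k+1)}\Big).
$$

In the first case, Lemma 4.1 and Theorem 3.1(a), applied on the grid, give $\mathbb E\|e_t\|^2\le C(\gamma^{-2}+\gamma/b)$. In the second case, Proposition 4.1 gives $\mathbb E\|e_t\|^2\le C/b$. The stated parameters make the right-hand side at most $\epsilon^2$. ∎
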